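# Automatic continuity and openness of equivariant convex relations in B-convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a compact Lie group act strongly continuously by linear isometries on a B-convex Banach space. We show that core and interior agree for all invariant convex sets exactly when each irreducible representation has finite multiplicity. For such actions we obtain open mapping, continuity and Lagrange multiplier theorems which assume no closedness, measurability or monotonicity. Rotations on $L^p(S^n)$, $1<p<\infty$, are an example. Reflexivity cannot replace B-convexity. A variant treats certain representations of noncompact Lie groups.

## 1. Preliminaries

Spaces are real unless stated otherwise. A relation $H\colon X\to Y$ is *convex* if its graph is convex, and $D(H)$ and $R(H)$ denote its domain and range. It is *open at* $y\in R(H)$ if $y\in\operatorname{int}H(x+N)$ whenever $y\in H(x)$ and $N$ is a zero neighborhood. We then also call $H^{-1}$ *LSC at* $y$.

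A point $z$ of a convex set $C$ lies in $\operatorname{core}C$ if $C-z$ is absorbing. In that case the gauge $p_z$ of $(C-z)\cap(z-C)$ is a seminorm, which is continuous exactly when $z\in\operatorname{int}C$. Any other core point can be written $z'=\lambda z+(1-\lambda)z''$ with $z''\in C$ and $0<\lambda<1$. Then $\lambda(C-z)\subset C-z'$. Thus

$$\text{the seminorms }p_z,\ z\in\operatorname{core}C,\text{ are mutually equivalent.}\tag{1.1}$$

By the theorem of Robinson [13] and Ursescu [16], a closed convex relation between Banach spaces is open on $\operatorname{core}R(H)$. Borwein [3] found that an invariance can stand in for closedness. It is enough that $Y$ be complete metrizable and that $H(x)-S\subset H(x)$ for a closed generating cone $S$. The resulting continuity of isotone convex functions is now a basic tool in the theory of risk measures; see [15]. Here we ask when invariance under a group of linear symmetries has the same effect, with no order present.

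For linear maps this question has a long history. Meisters and Schmidt [12] proved that translation invariant functionals on $L^2$ of a compact connected abelian group are continuous. For metrizable groups, Bourgain [5] extended this by interpolation to superreflexive invariant function lattices. Rosenblatt [14] treated $L^p$ of compact groups with a spectral gap. Intertwining operators are studied by Johnson [8] and by Alaminos, Extremera and Villena [1], and complete invariant norms in [2, 7]. Convex sets raise two further difficulties. Their supporting functionals need not be invariant, and neither need the seminorms $p_z$.

A Banach space is *B-convex* if it does not contain the spaces $\ell_1^n$ uniformly. Every uniformly convex space is B-convex. We extend norms and seminorms to the complexification by $p(y+iz):=\sup_t p(y\cos t-z\sin t)$. This preserves invariance and B-convexity.

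Write $\mathbf T:=\mathbf R/\mathbf Z$ and $e(x):=\exp(2\pi ix)$. For a function $k$ on $\mathbf T$ put $\|k\|_*:=\sum|\hat k(n)|$. If this is finite and $V$ is an invertible isometry of a complex Banach space, let $k(V):=\sum\hat k(n)V^n$. For Lipschitz $k$ we have the classical Carlson–Beurling inequality

$$\|k\|_*\le\|k\|_\infty+c\,(\|k\|_2\|k'\|_2)^{1/2}.\tag{1.2}$$

We use two deeper results.

**Fact A** (Bourgain [4]). *If $Y$ is a complex B-convex space, there are $c>0$ and $2\le r<\infty$ such that $\sum_{j\in\mathbf Z}\|\hat F(j)\|^r\le c\sup\|F\|^r$ for all step functions $F\colon\mathbf T\to Y$.*

**Fact B** (Vrbová [17]; see [10, §1.5]). *If $R$ is an invertible isometry of a complex Banach space $E$, then $\bigcap_{\lambda\in\mathbf C}\bigcap_{n\ge1}(R-\lambda)^nE=\{0\}$.*

## 2. The main result

**Definition 2.1.** Let $G$ be a locally compact group.

(a) A *$G$-space* is a Banach space $Y$ with a strongly continuous representation $g\mapsto U_g$ by linear isometries. For $k\in L^1(G)$ we put $U(k):=\int k(g)U_g\,dg$, and similarly for finite measures.

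(b) For compact $G$, we say that $Y$ has *finite multiplicities* if every isotypic subspace of its complexification is finite dimensional. By the Peter–Weyl theorem, $U(k)$ is then compact for all $k\in L^1(G)$.

(c) Let $G$ also act on a locally convex space $X$ by an equicontinuous family of linear maps. No continuity in $g$ is required. A relation between $X$ and $Y$ is *equivariant* if its graph is invariant.

**Theorem 2.2.** *Let $G$ be a compact Lie group or a compact connected abelian group, and let $Y$ be a B-convex $G$-space. The following are equivalent.*

(a) *$Y$ has finite multiplicities.*

(b) *$\operatorname{core}C=\operatorname{int}C$ for every invariant convex set $C\subset Y$.*

(c) *For every $X$ as in Definition 2.1(c), each equivariant convex relation $H\colon X\to Y$ is open throughout $\operatorname{core}R(H)$. Equivalently, each equivariant convex relation $H\colon Y\to X$ is LSC throughout $\operatorname{core}D(H)$.*

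(d) *Every invariant convex function $f\colon Y\to\mathbf R\cup\{\infty\}$ is continuous throughout $\operatorname{core}(\operatorname{dom}f)$.*

(e) *Every invariant seminorm on $Y$ is continuous.*

The proof works on one abelian subgroup at a time. Let an abelian group $A$ act on a complex space $Y$, and let $\chi\colon A\to\mathbf T$ be a homomorphism. A linear functional $\varphi$ is *$\chi$-covariant* if $\varphi U_a=e(\chi(a))\varphi$ for all $a$. Neither $\chi$ nor $\varphi$ is assumed continuous. For compact $A$, let $\hat A$ be the group of continuous homomorphisms $A\to\mathbf T$, and put

$$Q_my:=\int_A e(-m(a))U_ay\,da\qquad(m\in\hat A).$$

These are mutually annihilating contractive projections which separate the points of $Y$.

**Theorem 2.3.** *Let $A$ be a compact connected abelian group and $Y$ a complex B-convex $A$-space. If $\varphi\ne0$ is $\chi$-covariant, then $\chi\in\hat A$ and $\varphi=\varphi Q_\chi$.*

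This extends the theorems of [12] and [5] to spaces with no lattice structure and with arbitrary multiplicities, and it allows discontinuous $\chi$. We prove it in §3.

We deduce Theorem 2.2 through four lemmas. The first is a form of Johnson's principle [8] that discontinuous intertwiners are accompanied by covariant functionals. We include a proof of the version needed.

**Lemma 2.4.** *Let an abelian group $A$ act by linear isometries on a complex Banach space $Y$, and let $p$ be an invariant seminorm. There is a finite set $\Lambda$ of homomorphisms $A\to\mathbf T$ with the following property. If $p$ is discontinuous on a closed invariant subspace $Y_0$, then some $\chi$-covariant functional on $Y$, with $\chi\in\Lambda$, does not vanish on $Y_0$.*

*Proof.* Let $E$ be the completion of $(Y/\ker p,p)$ and $T\colon Y\to E$ the natural map. Then $TU_a=R_aT$, where the $R_a$ are invertible isometries of $E$.

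Let $k$ be smooth on $\mathbf T$. Given $|\lambda|=1$ and $n$, Taylor's formula writes $k$ as a trigonometric polynomial plus $(e(\cdot)-\lambda)^nu$, with $u$ smooth. Hence

$$Tk(U_a)-k(R_a)T=(R_a-\lambda)^n\,[Tu(U_a)-u(R_a)T].$$

For $|\lambda|\ne1$ the operator $R_a-\lambda$ is onto. So Fact B gives $Tk(U_a)=k(R_a)T$.

Let $\Omega$ be the compact group of all homomorphisms $A\to\mathbf T$. Let $\mathcal A$ be the algebra generated by the functions $\chi\mapsto k(\chi(a))$, with $k$ smooth and $a\in A$. It contains functions equal to $1$ near a given point and supported in a given neighborhood of it. Each $f\in\mathcal A$ has an absolutely convergent Fourier series on $\Omega$. It therefore defines bounded operators $f(U)$ and $f(R)$, and $Tf(U)=f(R)T$.

Consider the ideal $\mathcal I:=\{f\in\mathcal A\mid Tf(U)\text{ is continuous}\}$. Let $\Lambda$ be the set of points near which no member of $\mathcal I$ is identically $1$. If $\operatorname{supp}f$ misses $\Lambda$, compactness gives $f_1,\dots,f_n\in\mathcal I$ with $f\prod(1-f_i)=0$. Hence $f\in\mathcal I$.

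Suppose $\Lambda$ is infinite. Choose $f_1,f_2,\dots\in\mathcal A$ with disjoint supports, each equal to $1$ near a point of $\Lambda$. As $f_n^2\notin\mathcal I$, there are $y_n$ with

$$\|f_n(U)y_n\|\le2^{-n},\qquad\|Tf_n(U)^2y_n\|>n\|f_n(R)\|.$$

For $y:=\sum f_n(U)y_n$ we have $f_n(R)Ty=Tf_n(U)^2y_n$. So $\|Ty\|>n$ for every $n$, which is absurd. Thus $\Lambda$ is finite.

Now let $p$ be discontinuous on $Y_0$. The closed graph theorem gives $y_n\to0$ in $Y_0$ with $Ty_n\to v\ne0$. Then $f(R)v=0$ for all $f\in\mathcal I$. Choose $f_\chi\in\mathcal A$, for $\chi\in\Lambda$, with disjoint supports and with $f_\chi=1$ near $\chi$. Since $1-\sum f_\chi\in\mathcal I$, some $w:=f_\chi(R)v$ is nonzero.

If $k$ is smooth and vanishes near $\chi(a)$, the support of $\omega\mapsto k(\omega(a))f_\chi(\omega)$ misses $\Lambda$. So $k(R_a)w=0$. By (1.2), such functions $k$ approximate $e(\cdot)-e(\chi(a))$ in $\|\cdot\|_*$. Therefore $R_aw=e(\chi(a))w$ for all $a$.

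Take $\psi_0\in E'$ with $\psi_0(w)=1$, and let $\psi$ be the average of $e(-\chi(a))\psi_0R_a$ under an invariant mean on $A$. Then $\varphi:=\psi T$ is $\chi$-covariant, and $\varphi(f_\chi(U)y_n)\to1$. The vectors $f_\chi(U)y_n$ lie in $Y_0$. □

The next lemma uses Krein's fixed point argument for positive eigenfunctionals [9].

**Lemma 2.5.** *Let a solvable group $B$ act by linear isometries on a Banach space $Y$. Let $C$ be an invariant convex set with $y_0\in\operatorname{core}C$ and $0\notin\operatorname{core}C$. Then some invariant linear functional $\varphi$ satisfies $\varphi\ge0$ on $C$ and $\varphi(y_0)=1$.*

*Proof.* Let $\Phi$ be the set of all linear $\varphi$ with $\varphi\ge0$ on $C$ and $\varphi(y_0)=1$. It is nonempty by algebraic separation. Its members are strictly positive on $\operatorname{core}C$ and satisfy $|\varphi|\le p_{y_0}$. So $\Phi$ is convex and compact for pointwise convergence.

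Suppose that the set $\Phi^D$ of members invariant under a subgroup $D$ is nonempty, and that $g$ normalizes $D$. Then

$$\varphi\mapsto\varphi U_g/\varphi(U_gy_0)$$

maps $\Phi^D$ continuously into itself. By the Schauder–Tychonoff theorem, some $\varphi\in\Phi^D$ satisfies $\varphi U_g=\lambda\varphi$ with $\lambda>0$. If $\lambda\neq1$ then $U_g-\lambda$ is onto, so we must have $\lambda=1$. Thus $g$ may be adjoined to $D$.

By compactness we can pass in this way from each term of the derived series of $B$ to the preceding one. Hence $\Phi^B\neq\emptyset$. □

**Lemma 2.6.** *Let $A$ be a compact connected abelian group and $Y$ a B-convex $A$-space. Let $C$ be an invariant convex set and $y_0\in\operatorname{core}C$.*

(a) *$p_{y_0}$ is equivalent to an invariant seminorm.*

(b) *$p_{y_0}\circ(I-U(k))$ is continuous for some real trigonometric polynomial $k$ on $A$.*

*Proof.* Let $z:=Q_0y_0$. If $z\notin\operatorname{core}C$, Lemma 2.5 applied to $C-z$ gives an invariant $\varphi$ with $\varphi(y_0-Q_0y_0)=1$. This contradicts Theorem 2.3. So $z$ is a fixed point in $\operatorname{core}C$, the seminorm $p_z$ is invariant, and (a) follows from (1.1).

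Complexify, and let $\Lambda$ be given by Lemma 2.4 for $p_z$. Take a finite symmetric set $F\subset\hat A$ containing $\Lambda\cap\hat A$, and define $k$ by $U(k)=\sum_{m\in F}Q_m$. By Theorem 2.3, every $\chi$-covariant functional with $\chi\in\Lambda$ vanishes on $\ker U(k)$. So $p_z$ is continuous on this subspace, which is the range of $I-U(k)$. □

The last lemma assembles the subgroups. (For a reduction to abelian subgroups in the study of derivations, see Willis [18].)

**Lemma 2.7.** *Let $G$ be a Lie group and $Y$ a $G$-space on which every $U(k)$, $k\in L^1(G)$, is compact. Let $v_1,\dots,v_n$ be a basis of the Lie algebra, let $k_i\in L^1(\mathbf R)$, and put $\Pi_i:=\int k_i(t)U_{\exp tv_i}\,dt$. If $p$ is a seminorm and each $p\circ(I-\Pi_i)$ is continuous, then $p$ is continuous.*

*Proof.* The map $(t_1,\dots,t_n)\mapsto\exp t_1v_1\cdots\exp t_nv_n$ is real analytic. Its Jacobian is nonzero at the origin, and hence almost everywhere. So it carries absolutely continuous measures to absolutely continuous measures. It follows that $\Pi:=\Pi_1\cdots\Pi_n$ equals $U(k)$ for some $k\in L^1(G)$, and is compact. Since

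$$I-\Pi=\sum_i(I-\Pi_i)\Pi_{i+1}\cdots\Pi_n,$$

the seminorm $p\circ(I-\Pi)$ is continuous. The operator $I-\Pi$ is an open map onto a closed subspace of finite codimension. Thus $p$ is continuous on that subspace, and so on $Y$. □

*Proof of Theorem 2.2.* (a)⇒(b). Let $y_0\in\operatorname{core}C$. We must show that $p_{y_0}$ is continuous. If $G$ is connected abelian, this follows from Lemma 2.6(b), where $U(k)$ now has finite rank. If $G$ is a compact Lie group, its Lie algebra has a basis of generators of circle subgroups, because every element is tangent to a torus. Apply Lemma 2.6(b) to each of these circles, and then Lemma 2.7.

(b)⇒(c). Let $y_0\in H(x_0)\cap\operatorname{core}R(H)$, and let $N$ be a zero neighborhood in $X$. Equicontinuity provides a continuous invariant seminorm $q$ with $\{q\le1\}\subset N$. Put $D:=\{x\mid q(x)\le q(x_0)+1\}$. The set $H(D)$ is convex and invariant.

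Given $y$, choose $t>0$ and $x$ with $y_0+ty\in H(x)$. For small $s>0$ we have $y_0+sty\in H(x_0+s(x-x_0))\subset H(D)$. So $y_0$ lies in $\operatorname{core}H(D)=\operatorname{int}H(D)$. With $\lambda:=(2q(x_0)+1)^{-1}$, convexity gives

$$y_0+\lambda(H(D)-y_0)\subset H(x_0+\lambda(D-x_0))\subset H(x_0+N).$$

Hence $H$ is open at $y_0$.

(c)⇒(d). Let $G$ act trivially on $\mathbf R$, and put $H(t):=\{y\mid f(y)\le t\}$. Openness shows that $f$ is bounded above near each core point of its domain, and so is continuous there.

(d)⇒(e) is clear.

(e)⇒(a). Suppose an isotypic subspace of the complexification is infinite dimensional. Let $Q$ be the canonical projection onto it, and $\varphi$ a discontinuous functional on it. Orbits in this subspace are bounded and finite dimensional. So $\sup_g|\varphi(U_gQy)|$ is a finite invariant seminorm. It is discontinuous on the complexification, and hence on $Y$. □

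In the next two corollaries, $G$ and $Y$ are as in Theorem 2.2 and $Y$ has finite multiplicities. They are the counterparts of Corollaries 2.4 and 2.7 of [3]. Cones contain $0$. A map $f$ is *$S$-convex* if the relation $f(\cdot)+S$ is convex. The cone $S$ is *normal* if the sets $(N-S)\cap(S-N)$, with $N$ a zero neighborhood, form a base at zero.

**Corollary 2.8.** *Let $X$ be as in Definition 2.1(c), and let $S\subset X$ be an invariant normal convex cone. Every equivariant $S$-convex map $f\colon Y\to X\cup\{\infty\}$ is continuous throughout $\operatorname{core}(\operatorname{dom}f)$. In particular, every equivariant linear map $Y\to X$ is continuous.*

*Proof.* The relation $f(\cdot)+S$ is LSC at each core point $y_0$. So, given $N$, we have $f(y_0\pm h)-f(y_0)\in N-S$ for small $h$. By convexity, $f(y_0+h)-f(y_0)$ also lies in $S-N$. For linear maps take $S=\{0\}$. □

The linear case overlaps with results in [1, 8].

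**Corollary 2.9.** *Let $G$ act linearly on a vector space containing an invariant convex set $C$, and let $S\subset Y$ be an invariant convex cone. Let $q\colon C\to\mathbf R$ be invariant and convex, and let $f\colon C\to Y$ be equivariant and $S$-convex. Suppose that $y_0\in\operatorname{core}[f(C)+S]$ and*

$$\mu:=\inf\{q(x)\mid x\in C,\ y_0-f(x)\in S\}>-\infty.$$

*Then some continuous linear functional $\lambda$, nonnegative on $S$, satisfies*

$$\mu=\inf\{q(x)+\lambda(f(x)-y_0)\mid x\in C\}.$$

*Proof.* The value function $h(y):=\inf\{q(x)\mid y\in f(x)+S\}$ is convex and invariant. Being finite at a core point of its domain, it never equals $-\infty$. By Theorem 2.2(d) it has a continuous subgradient $-\lambda$ at $y_0$. Thus $q(x)+\lambda(f(x)+s-y_0)\ge\mu$ for all $x\in C$ and $s\in S$. This gives $\lambda\ge0$ on $S$ and one inequality. Feasible points give the other. □

Here $y_0$ need not be invariant, and $S=\{0\}$ is allowed. Equality constraints given by operators that are not closed are therefore covered.

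**Example 2.10.** (a) Let $M$ be a homogeneous space of a compact Lie group. Then $L^p(M)$ and the Sobolev spaces $W^{s,p}(M)$, $1<p<\infty$, are B-convex with finite multiplicities. For instance, every rotation invariant convex function $L^p(S^n)\to\mathbf R$ is continuous.

(b) Reflexivity does not suffice. Put $n_0:=0$, $n_k:=4^{k^2}(n_{k-1}+1)$ and $I_k:=\mathbf Z\cap(n_{k-1},n_k]$. Let $Y$ be the $\ell_2$-sum of the complex spaces $\ell_\infty(I_k)$, and let $\mathbf T$ act by $(U_ay)(m):=e(ma)y(m)$. This is a reflexive $\mathbf T$-space with finite multiplicities.

Define $y:=2^{-k}$ on $I_k$, and suppose $y=\sum_{j\le J}(I-U_{a_j})y_j$. For $k\ge J$, Dirichlet's theorem gives a multiple $m\in I_k$ of $n_{k-1}+1$ with every $ma_j$ within $4^{-k}$ of $0$. Then $2^{-k}\le2\pi4^{-k}\sum\|y_j\|$, which fails for large $k$. So the ranges of the operators $I-U_a$ span a proper dense subspace. The modulus of a nonzero functional vanishing on this subspace is a discontinuous invariant seminorm.

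(c) The same argument applies to a function of mean zero in $L^1(\mathbf T)$ whose Fourier coefficients are at least $2^{-k}$ on $I_k$. So the theorem fails in $L^1(\mathbf T)$. This space is finitely representable in every space that is not B-convex. Hence B-convexity is the weakest hypothesis on $Y$, among those inherited under finite representability, for which Theorem 2.2 holds.

## 3. Covariant functionals

We now prove Theorem 2.3. Let $A$ and $Y$ be as in its statement, and let $r$ be as in Fact A. Haar measures are probabilities. Since $A$ is connected, a random $b\in A$ has $m(b)$ uniform in $\mathbf T$ for $0\ne m\in\hat A$, and $nb$ uniform in $A$ for $0\neq n\in\mathbf Z$.

For $x\in\mathbf T$, let $|x|$ be the distance to $0$. On $\mathbf T^J$ we take the maximum over coordinates, and homomorphisms act on tuples coordinatewise. For $N\ge2$ put

$$\mathbf T_N:=\{0,1/N,\dots,(N-1)/N\},\qquad\Delta_N(x):=\max(0,1-N|x|).$$

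The Fourier coefficients of $\Delta_N$ are nonnegative with sum $1$, and $\hat\Delta_N(0)=1/N$. For $a\in A^J$ and $\zeta\in\mathbf T^J$ define

$$P_N(a,\zeta):=\prod_{j\le J}\Delta_N\big(e(-\zeta_j)U_{a_j}\big).$$

These are commuting contractions, and

$$Q_mP_N(a,\zeta)=\prod_j\Delta_N(m(a_j)-\zeta_j)\,Q_m,\qquad\sum_{\zeta\in\mathbf T_N^J}P_N(a,\zeta)=I.\tag{3.1}$$

We shall see that $\varphi(y)\ne0$ forces $P_N(a,\chi(a))y$ to be large for infinitely many $N$. For random $a$, this can only be caused by a large Fourier component of $y$. So $\chi$ is very well approximated by continuous characters, and we show that it must then be one of them.

**Lemma 3.1.** *There is a constant $c$ such that, for all $b\in A$, $N\geq2$ and $y\in Y$,*

$$\sum_{\zeta\in\mathbf T_N}\|P_N(b,\zeta)y\|^r\le c\|y\|^r,\qquad\sum_{m\in\hat A}\|Q_my\|^r\le2^rc\|y\|^r.$$

*Proof.* On $\mathbf T_N$ the function $\Delta_N$ is the indicator of $0$. So its Fourier coefficients sum to $1/N$ over each residue class modulo $N$. Grouping terms, we get

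$$P_N(b,j/N)y=\frac1N\sum_{u=0}^{N-1}e(-ju/N)\,y_u,$$

where the $y_u$ do not depend on $j$ and $\|y_u\|\le\|y\|$. Let $F:=y_u$ on $[u/N,(u+1)/N)$. For $|j|\le N/2$, the coefficient $\hat F(j)$ is the displayed vector times a scalar of modulus at least $2/\pi$. Fact A gives the first inequality.

Given finitely many distinct $m$, choose $b$ at which their values are distinct. For large $N$, the points $\zeta_m\in\mathbf T_N$ nearest to $m(b)$ are distinct. By (3.1), $\|Q_my\|\le2\|P_N(b,\zeta_m)y\|$. This gives the second inequality. □

**Lemma 3.2.** *Fix an integer $J\ge160r+2$. Let $L$ be a sufficiently large integer, let $N:=L^{20}$, and let $\|y\|\le1$. Then all $a\in A^J$ outside a set of measure at most $2/L$ have the following property. If $\tilde a$ is any finite tuple beginning with $a$, and $\zeta$ satisfies $\|P_N(\tilde a,\zeta)y\|\ge N^{-2}$, then some $m\in\hat A$ satisfies*

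$$|m(\tilde a)-\zeta|<1/N,\qquad\|Q_my\|\ge N^{-3}.$$

*Proof.* Put $M:=NL$ and $\kappa:=25L^2$. Call $(a,b)\in A^J\times A$ *good* if, for every $\zeta\in\mathbf T^J$, the set

$$\Theta:=\{\theta\in\mathbf T_M\mid\|P_N(a,\zeta)P_M(b,\theta)y\|>N^{-4}\}$$

has at most $\kappa$ elements. The good pairs form a closed set.

*Step 1. A random pair is good with probability at least $1-1/L$.* We generate it as $(a'+tb,b)$, where $a'\in A^J$, $b\in A$ and $t\in\{0,\dots,L-1\}^J$ are independent and uniform. Fix $a'$ and $b$, so that only $t$ is random.

Call $(\xi,\theta)\in\mathbf T_N^J\times\mathbf T_M$ *heavy* if

$$\|P_N(a',\xi)P_M(b,\theta)y\|>6^{-J}N^{-4}.$$

By $J+1$ applications of Lemma 3.1, there are at most $c^{J+1}6^{Jr}N^{4r}=O(L^{80r})$ heavy points.

Call $d\in\mathbf T_M$ *exceptional* if $|sd|<12/N$ for some integer $0<s<L$. For each $s$ this condition defines $s$ arcs, each containing at most $24L/s+1$ points of $\mathbf T_M$. So at most $\kappa$ points are exceptional.

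Say that two heavy points $(\xi,\theta)$ and $(\xi',\theta')$ *collide* if

$$|\xi-\xi'+t(\theta-\theta')|<6/N.$$

If $\theta-\theta'$ is not exceptional, at most one value of each $t_j$ permits this. The probability of collision is then at most $L^{-J}$. There are $O(L^{160r})$ pairs of heavy points. So, with probability at least $1-1/L$, every colliding pair has $\theta-\theta'$ exceptional.

Suppose this holds. Put $a:=a'+tb$, fix $\zeta$, and let $\theta\in\Theta$. Expand

$$P_N(a,\zeta)P_M(b,\theta)y=\sum_{\xi\in\mathbf T_N^J}P_N(a,\zeta)P_N(a',\xi)P_M(b,\theta)y.$$

Since $m(a)=m(a')+t\,m(b)$, (3.1) shows that a term vanishes unless $|\xi+t\theta-\zeta|<3/N$. At most $6^J$ terms remain, so one of them has $(\xi,\theta)$ heavy. The heavy points obtained from any two members of $\Theta$ collide. Thus all differences in $\Theta$ are exceptional, and $(a,b)$ is good.

*Step 2.* By Fubini's theorem, for all $a$ outside a set of measure at most $2/L$, the set $\mathcal G:=\{b\mid(a,b)\text{ is good}\}$ has measure at least $1/2$. Fix such an $a$, and suppose that $z:=P_N(\tilde a,\zeta)y$ has $\|z\|\ge N^{-2}$.

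Choose $y'\in Y'$ of norm one with $y'(z)=\|z\|$. For $x\in A$ put $h(x):=y'(U_xz)/\|z\|$. Then $|h|\le1$ and $h(0)=1$. For $b\in\mathcal G$ and $\theta\in\mathbf T_M$ put

$$h_\theta(x):=\frac{y'(U_xP_M(b,\theta)z)}{\|z\|}=\sum_n\hat\Delta_M(n)e(-n\theta)h(x+nb).$$

We have $h=\sum h_\theta$. As $(a,b)$ is good, all but at most $\kappa$ of these functions are bounded by $N^{-2}$. Therefore

$$h\text{ is uniformly within }MN^{-2}=L^{-19}\text{ of a sum of at most }\kappa\text{ functions }h_\theta.\tag{3.2}$$

Evaluating at $0$ gives $1/2\le\kappa\sum_n\hat\Delta_M(n)|h(nb)|$. Integrating over $b\in\mathcal G$, we obtain $1/4\le\kappa(1/M+\|h\|_1)$. So $\|h\|_2\ge1/(5\kappa)$ for large $L$.

By (3.2) again, for each $b\in\mathcal G$ some $\theta$ has $\|h_\theta\|_2\ge1/(6\kappa^2)$. Since $\hat h_\theta(m)=\Delta_M(m(b)-\theta)\hat h(m)$, this implies

$$(6\kappa^2)^{-4}\le\sum_{|m(b)-m'(b)|<2/M}|\hat h(m)|^2|\hat h(m')|^2.$$

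For $m\ne m'$ the condition of summation has probability $4/M$. Integrating over $\mathcal G$ and using $\sum|\hat h(m)|^2\le1$, we find

$$\tfrac12(6\kappa^2)^{-4}\le\max_m|\hat h(m)|^2+4/M.$$

The left side is a constant times $L^{-16}$, while $M=L^{21}$. So for large $L$ some $m$ has $|\hat h(m)|\ge1/N$. As $\hat h(m)=y'(Q_mz)/\|z\|$, we get $\|Q_mz\|\ge N^{-3}$. Both conclusions now follow from (3.1). □

From now on let $N_k:=2^{20k}$, $k\ge1$.

**Lemma 3.3.** *Let $\varphi$ be $\chi$-covariant with $\varphi(y)\ne0$. For every finite tuple $a$ in $A$, we have $\|P_{N_k}(a,\chi(a))y\|\ge N_k^{-2}$ for infinitely many $k$.*

*Proof.* Put $V_j:=e(-\chi(a_j))U_{a_j}$, so that $\varphi V_j=\varphi$. Fix a smooth function $\delta$ on $\mathbf R$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Regard $\delta_k(x):=\delta(N_kx)$, $|x|\le\frac12$, as a function on $\mathbf T$, and put $u_k:=(1-\delta_k)/(1-e(\cdot))$. By (1.2),

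$$\|\delta_k\|_*=O(1),\qquad\|\delta_k/\Delta_{N_k}\|_*=O(1),\qquad\|u_k\|_*=O(N_k^{3/2}).$$

(The quotients are zero where their numerators vanish.)

Let $D_0:=I$ and $D_k:=\prod_j\delta_k(V_j)$. If the conclusion fails, then $\|D_ky\|=O(N_k^{-2})$. Since $D_{k+1}D_k=D_{k+1}$,

$$y=\sum_{k\ge0}(I-D_{k+1})D_ky=\sum_j(I-V_j)\sum_{k\ge0}u_{k+1}(V_j)\prod_{i<j}\delta_{k+1}(V_i)\,D_ky.$$

The inner series converge absolutely and the outer sum is finite. So $\varphi(y)=0$, a contradiction. □

*Proof of Theorem 2.3.* Let $\|y\|\le1$ and $\varphi(y)\ne0$. We show that $\chi\in\hat A$ and $Q_\chi y\ne0$. Then $\varphi$ vanishes on $\ker Q_\chi$, which is the assertion.

The sets $F_k:=\{m\mid\|Q_my\|\ge N_k^{-3}\}$ increase, and by Lemma 3.1 they have $O(N_k^{3r})$ elements. Take $J$ as in Lemma 3.2. For random $a\in A^J$, the condition

$$|m(a)-m'(a)|\ge N_k^{-1/2}\quad\text{for all distinct }m,m'\in F_k\tag{3.3}$$

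fails with probability $O(N_k^{6r-J/2})$. By the Borel–Cantelli lemma we may fix $a$ and $k_0$ such that, for all $k\ge k_0$, both (3.3) and the property in Lemma 3.2 with $L=2^k$ hold.

For $k\ge k_0$, at most one $m\in F_k$ has $|m(a)-\chi(a)|<1/N_k$. Call it $m_k$ when it exists. Lemmas 3.3 and 3.2, applied to the tuple $(a,b)$, show that for every $b\in A$,

$$m_k\text{ exists and }|m_k(b)-\chi(b)|<1/N_k\text{ for infinitely many }k.\tag{3.4}$$

Suppose some $m$ occurs infinitely often among the $m_k$. Then $m(a)=\chi(a)$, so $m_k=m$ for all large $k$. By (3.4) we have $\chi=m$, and $Q_my\ne0$ as required.

We show that the remaining case is impossible. List the distinct values of $m_k$ as $\omega_1,\omega_2,\dots$, first occurring at $k(1)<k(2)<\cdots$. Put

$$\varepsilon_i:=1/N_{k(i)}\le2^{-20i},\qquad x_i:=\omega_i(a)-\chi(a)\in\mathbf T^J.$$

By (3.3),

$$|x_i|<\varepsilon_i,\qquad|x_j|\ge\tfrac12\varepsilon_i^{1/2}\quad(j<i).\tag{3.5}$$

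In particular no $x_j$ is zero. By (3.4), for every $b\in A$,

$$|\omega_i(b)-\chi(b)|<\varepsilon_i\quad\text{for infinitely many }i.\tag{3.6}$$

We construct a point $b$ violating (3.6). If $0\ne x\in\mathbf T$, the multiples $lx$ with $0\le l\le1/|x|$ are $|x|$-dense in $\mathbf T$. So, given $n$, we can choose successively $w_n,w_{n-1},\dots,w_1\in\mathbf Z^J$ such that $w_i$ has at most one nonzero entry, of size at most $1/|x_i|$, and

$$|(w_n+\dots+w_i)\cdot x_i-\varepsilon_i^{1/4}|\le|x_i|.$$

For $j<i$, (3.5) gives $|w_j\cdot x_i|\le2\varepsilon_i^{1/2}$. Hence $w^{(n)}:=w_n+\dots+w_1$ satisfies

$$|w^{(n)}\cdot x_i-\varepsilon_i^{1/4}|\le2i\varepsilon_i^{1/2}\le\tfrac12\varepsilon_i^{1/4}\qquad(i\le n).$$

Let $(b,\tau)$ be a cluster point of $(w^{(n)}\cdot a,\ w^{(n)}\cdot\chi(a))$ in the compact group $A\times\mathbf T$. Each $\omega_i$ is continuous, so

$$|\omega_i(b)-\tau-\varepsilon_i^{1/4}|\le\tfrac12\varepsilon_i^{1/4}\quad\text{for all }i.$$

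Thus $\omega_i(b)\to\tau$, and (3.6) forces $\tau=\chi(b)$. But then $|\omega_i(b)-\chi(b)|\ge\frac12\varepsilon_i^{1/4}>\varepsilon_i$ for every $i$, contrary to (3.6). □

## 4. A noncompact variant

For noncompact groups, we replace finite multiplicity by compactness of the operators $U(k)$.

**Theorem 4.1.** *Let $G$ be a Lie group and $Y$ a B-convex $G$-space on which $U(k)$ is compact for every $k\in L^1(G)$.*

(a) *Every invariant convex function $Y\to\mathbf R$ is continuous.*

(b) *Suppose also that $Y$ is reflexive and that $G=BK$, where $B$ is a solvable subgroup and $K$ a compact connected subgroup. Then statements* (b)–(d) *of Theorem 2.2 hold.*

*Proof.* We first transfer Theorem 2.3 to the line. Let $(U_t)$ make a complex B-convex space $Y$ into an $\mathbf R$-space, and let $\varphi\ne0$ be $\chi$-covariant. We claim that

$$\varphi=\varphi U(\nu)\tag{4.1}$$

for a finite measure $\nu$, depending only on $\chi$, whose transform $\hat\nu(\eta):=\int e(\eta t)\,d\nu(t)$ has compact support.

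After multiplying $U_t$ by a continuous character, we may assume $\chi(1)=0$. For smooth $k$ on $\mathbf T$, the function $k-k(0)$ is a smooth multiple of $e(\cdot)-1$. Hence $\varphi k(U_1)=k(0)\varphi$.

Choose smooth real functions $\beta,\gamma$ on $\mathbf T$ such that $\beta(0)=1$, $\beta$ is supported in $[-\frac14,\frac14]$, and $\gamma(x)=x$ on that interval. Put

$$V_t:=U_t\exp(-2\pi it\,\gamma(U_1)).$$

Then $V_1=I$ on the closure $Y_1$ of $\beta(U_1)Y$. So $(V_t)$ makes $Y_1$, equivalently renormed, into a B-convex $\mathbf T$-space. We have $\varphi V_t=e(\chi(t))\varphi$, and $\varphi=\varphi\beta(U_1)$ is nonzero on $Y_1$. Theorem 2.3 gives an integer $m$ with $\chi(t)=mt$ and

$$\varphi=\varphi\circ\int_0^1e(-mt)V_t\,\beta(U_1)\,dt.$$

The integral is $U(\nu)$ for a finite measure with

$$\hat\nu(\eta)=\beta(\eta)\int_0^1e\big(t(\eta-\gamma(\eta)-m)\big)\,dt.$$

Where $\beta(\eta)\ne0$, the number $\eta-\gamma(\eta)$ is the integer nearest to $\eta$. So $\hat\nu$ vanishes unless $|\eta-m|\le\frac14$. This proves (4.1).

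(a) Let $p$ be an invariant seminorm. Complexify, restrict to a one-parameter subgroup, and take $\Lambda$ from Lemma 2.4. Choose a real Schwartz function $k$ whose transform is $1$ on the supports of the finitely many $\hat\nu$ that arise from $\Lambda$. Then $U(\nu)(I-U(k))=0$ for each such $\nu$.

By (4.1), every $\chi$-covariant functional with $\chi\in\Lambda$ vanishes on the closure of $(I-U(k))Y$. So $p\circ(I-U(k))$ is continuous. Lemma 2.7 now shows that $p$ is continuous.

Given a finite invariant convex function $f$, apply this to the seminorm $p_0$ of the set $\{f\le f(0)+1\}$. Then $f$ is bounded above near $0$, and so is continuous.

(b) It suffices to prove statement (b) of Theorem 2.2, since the deduction of (c) and (d) did not use compactness. Let $C$ be invariant and convex, with $y_0\in\operatorname{core}C$. By the Ryll-Nardzewski theorem, the closed convex hull of the orbit of $y_0$ contains a fixed point. Translate this point to $0$. If $0\in\operatorname{core}C$, then $p_0$ is continuous by (a), and (1.1) finishes the proof.

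Otherwise Lemma 2.5 gives a $B$-invariant $\varphi$ which is positive on $\operatorname{core}C$ and satisfies $|\varphi|\le p_{y_0}$. A product of suitable circle subgroups of $K$ contains a neighborhood of the identity in $K$. As $K$ is compact and connected, it is itself a finite product of circle subgroups. So Lemma 2.6(a) shows that $p_{y_0}$ is bounded on each $K$-orbit. Thus

$$\sup_{g\in G}|\varphi(U_gy)|=\sup_{g\in K}|\varphi(U_gy)|$$

is a finite $G$-invariant seminorm, and $\varphi$ is continuous by (a). On the orbit of $y_0$ we then have $\varphi\ge\min_{g\in K}\varphi(U_gy_0)>0$. This is impossible, because $0$ lies in the closed convex hull of that orbit. □

**Remark 4.2.** (a) By the Levi and Iwasawa decompositions, $G=BK$ holds for every connected Lie group whose Levi factor has finite center. This includes all connected matrix groups.

(b) The operators $U(k)$ are compact on $L^p(G/\Gamma)$, $1<p<\infty$, when $\Gamma$ is a cocompact lattice. They are also compact in every irreducible unitary representation of a connected nilpotent Lie group, or of a connected semisimple Lie group with finite center; see [6]. In these irreducible representations, therefore, every invariant convex set has the same core and interior.

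(c) The compactness assumption cannot simply be dropped, since $L^2(\mathbf R)$ carries discontinuous translation invariant functionals [11]. We do not claim that it is necessary when $G$ is noncompact.
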